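# Keeping Rumsfeld Ignorance Undefinable

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one accessibility relation, Rumsfeld ignorance is definable from ignorance. Fan blocks the definition by using two relations $R\subseteq R^\bullet$, at the cost of some of Fine's validities. We ask how far Fan's logic can be strengthened before some definition returns. We answer this for the fifteen frame classes of the modal cube, with the frame conditions imposed on both relations. In the nine transitive or Euclidean cases, only two definitions are possible. There are exactly one, two or three maximal logics in which Rumsfeld ignorance is undefinable, each given by a bi-frame with at most five states, and it is NP-complete whether an added axiom restores definability. In the other six cases there are continuum many maximal logics, and the problem is undecidable. Over reflexive bi-frames, we also list all definitions that are conservative over the logic of ignorance.

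## 1 Introduction

When one distinguishes two forms of ignorance, one would like to know whether the second is a new notion or a compound of the first. Fine [8] considers, among others, the following forms.

- (i) *Ignorance whether* $\varphi$, written $I\varphi$: neither $\varphi$ nor $\neg\varphi$ is known.
- (ii) *Second-order ignorance*, written $II\varphi$.
- (iii) *Rumsfeld ignorance*, written $I^R\varphi$: $I\varphi$ is true but not known.

He argues that in **S4** the last two coincide. Yanjing Wang observed (see [7, Prop. 4]) that on arbitrary frames
$$I^Rp\leftrightarrow Ip\land(IIp\lor I(p\to Ip)).\tag{W}$$

In response, Fan [7] interprets the knowledge inside $I$ by a relation $R$, and the further knowledge inside $I^R$ by a relation $R^\bullet\supseteq R$. Then $I^R$ is undefinable from $I$ [7, Prop. 8]. Most of the principles discussed by Fine survive, although $I^Rp\to IIp$ does not [7, Prop. 28].

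This raises a question. *What are the strongest logics in which Rumsfeld ignorance remains undefinable, and how many of the one-relation validities can be kept?* Avoiding (W) is not enough, since a stronger logic may prove a different definition, such as the collapse
$$I^Rp\leftrightarrow Ip.\tag{C}$$

Call a logic *critical* if it is maximal among those in which $I^R$ is undefinable. Our main results are in the table below, where the frame conditions apply to both relations. The third column counts the maximal sets of one-relation validities that can be kept without making $I^R$ definable.

| Frame conditions | Critical logics | Maximal sets kept | Does a given axiom make $I^R$ definable? |
|---|---|---|---|
| K45, KD45, KB5, S5 | 1 | 1 | NP-complete |
| K5, KD5 | 2 | 1 | NP-complete |
| S4 | 2 | 2 | NP-complete |
| K4, KD4 | 3 | 3 | NP-complete |
| K, KD, KT, KB, KDB, KTB | $2^{\aleph_0}$ | $2^{\aleph_0}$ | $\Sigma^0_1$-complete |

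In the first four rows we identify the critical logics and show that (W) and (C) are the only possible definitions. Over reflexive bi-frames there are more. Up to equivalence, those which yield no new theorem about $I$ are exactly (C) and
$$I^Rp\leftrightarrow Ip\land\neg K^nIp\qquad(n\ge1),$$
where $K\varphi$ abbreviates $\varphi\land\neg I\varphi$.

The closest earlier results are those of [7], which settle definability over a few fixed classes. Ours concern arbitrary extensions, Kripke complete or not. Ding and Yang [6] discuss one-relation Rumsfeld ignorance within a general theory of bundled modalities. Cresswell [5] asks in which logics necessity is definable from contingency. Halpern, Samet and Segev [9] study definability between modalities in general, and call the existence of a conservative definition *reducibility*.

Several of our methods have classical sources. Sec. 3 follows the idea of splittings, as in the description of S4.1 by the omission of the two-element cluster [4]. Secs. 4.2 and 4.3 are in the tradition of Blok's theorem on immediate predecessors and the undecidability theorems of Thomason and Chagrov (see [4]), and use a spy point in the sense of [3]. Thm. 16 resembles van Benthem's safety theorem [1].

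Sec. 2 fixes the setting. Sec. 3 treats the transitive and Euclidean cases, and Sec. 4 the others. Sec. 5 applies the results to Fine's validities, and Sec. 6 concludes.

## 2 Syntax and Semantics

Fix a countably infinite set of variables.

**Definition 1 (Language and bi-semantics [7]).** The language $\mathbf{IRI}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid I\varphi\mid I^R\varphi,$$
and $\mathcal L(I)$ is its $I^R$-free fragment. A *proper bi-frame* is a triple $\langle S,R,R^\bullet\rangle$ with $S\ne\emptyset$ and $R\subseteq R^\bullet\subseteq S\times S$. A *bi-model* adds a valuation $V$. The modal clauses are:

- $s\vDash I\varphi$ iff $\varphi$ is true at some state of $R(s)$ and false at another;
- $s\vDash I^R\varphi$ iff $s\vDash I\varphi$ and $t\nvDash I\varphi$ for some $t\in R^\bullet(s)$.

All bi-frames below are proper. We use three abbreviations:
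$$N\varphi:=I\varphi\land\neg I^R\varphi,\qquad N_0\varphi:=I\varphi\land\neg II\varphi\land\neg I(\varphi\to I\varphi),\qquad D\varphi:=N_0\varphi\land\neg N\varphi.$$

The first expresses known ignorance: $s\vDash N\varphi$ iff $I\varphi$ holds throughout $\{s\}\cup R^\bullet(s)$.

Wang's observation says that $s\vDash N_0\varphi$ iff $I\varphi$ holds throughout $\{s\}\cup R(s)$. For the nontrivial direction, note that $\varphi\to I\varphi$ holds at a $\neg\varphi$-successor, hence at all successors. So $I\varphi$ holds at a $\varphi$-successor, hence at all successors.

Thus $Np\to N_0p$ is valid, **(W) is equivalent to $\neg Dp$, and (C) is equivalent to $\neg Np$.**

Let $X$ be one of the fifteen systems in the table. An *$X$ bi-frame* is one in which both relations satisfy the usual conditions for $X$. We write $\Lambda_X$ for the set of formulas valid on all $X$ bi-frames, and $\Phi_X$ for the set of those valid on all $X$ bi-frames with $R=R^\bullet$. We call the members of $\Phi_X$ *Fine's validities*. The systems $\mathbb{IRIK}$ and $\mathbb{IRIT}$ of [7] axiomatize $\Lambda_{\rm K}$ and $\Lambda_{\rm KT}$, but we shall not need any axiomatization.

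**Definition 2 (Logics).** A *logic* is a superset of $\Lambda_{\rm K}$ closed under modus ponens, uniform substitution and replacement of provable equivalents. The least logic containing $L\cup\Gamma$ is $L\oplus\Gamma$. The logic of a bi-frame $\mathcal F$ is $\mathrm{Log}\,\mathcal F$.

We say that $I^R$ is *definable in* $L$ if $(I^Rp\leftrightarrow\theta)\in L$ for some $\theta\in\mathcal L(I)$. A logic is *critical* if it is maximal among the logics in which $I^R$ is undefinable.

By substitution, we may assume that $p$ is the only variable of $\theta$. Definability over a class of bi-frames is definability in its logic. Undefinability passes to sublogics and to unions of chains. Hence, by Zorn's Lemma, $I^R$ is undefinable in $L$ iff $L$ is contained in a critical logic.

**Lemma 3.** Let $L\supseteq\Lambda_X$ be a logic.

- (a) If $\neg\varphi\notin L$, then $L\cup\{\varphi\}$ is true at some state of an $X$ bi-model.
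- (b) If $s\vDash L$ and $s\vDash I\chi$ for some $\chi$, then $t\vDash L$ for all $t\in R(s)$.

*Proof.* The $X$ bi-frames form an elementary class, and the truth clauses are first-order. If (a) failed, compactness would give $\psi\in L$ with $(\psi\to\neg\varphi)\in\Lambda_X$, so $\neg\varphi\in L$.

For (b), let $\varphi\in L$. By replacement, $L$ contains $I\chi\leftrightarrow I(\chi\land\varphi)$ and $\neg I\varphi$. The first makes $\varphi$ true at some $R$-successor of $s$, and the second then makes it true at all of them. ∎

**Proposition 4.** Let $L$ be a logic with $\Lambda_X\subseteq L\subseteq\Phi_X$. Then $I^R$ is definable in $L$ iff $L=\Phi_X$ iff $\neg Dp\in L$.

*Proof.* The logics $\Lambda_X$ and $\Phi_X$ contain the same $\mathcal L(I)$-formulas, because these do not depend on $R^\bullet$. Suppose $I^R$ is definable in $L$, and let $\varphi\in\Phi_X$. Then $\varphi$ is $L$-equivalent to some $\varphi'\in\mathcal L(I)$. We get $\varphi'\in\Phi_X$, so $\varphi'\in\Lambda_X$, so $\varphi\in L$. Hence $L=\Phi_X$. The remaining implications hold because $\neg Dp$ belongs to $\Phi_X$ and is equivalent to (W). ∎

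## 3 Logics with Introspection

Call $X$ *introspective* if it occurs in the first four rows of the table. Then $\Lambda_X$ contains $\Lambda_{\rm K4}$ or $\Lambda_{\rm K5}$. For the first row it contains both.

### 3.1 Small bi-frames and Transfer

**Definition 5.** In each of the following bi-frames, $R(a)=R(b)=\{a,b\}$, and $R(e)=\{e\}$ if $e$ is present.

- $\mathcal C$ has states $a,b$, and $R^\bullet=R$.
- $\mathcal G$ has states $a,b,e$, and $R^\bullet$ is universal.
- $\mathcal F_1$ is the disjoint union of $\mathcal C$ and $\mathcal G$.
- $\mathcal F_2,\mathcal F_3,\mathcal F_4$ have states $w,a,b,e$, with the following relations.

| | $R(w)$ | $R^\bullet(w)$ | $R^\bullet(x)$ for $x=a,b,e$ |
|---|---|---|---|
| $\mathcal F_2$ | $\{w,a,b\}$ | $\{w,a,b,e\}$ | $R(x)$ |
| $\mathcal F_3$ | $\{a,b\}$ | $\{w,a,b,e\}$ | $R(x)$ |
| $\mathcal F_4$ | $\{a,b\}$ | $\{a,b\}$ | $\{a,b,e\}$ |

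Put $L_i=\mathrm{Log}\,\mathcal F_i$.

Note that $\mathcal F_1,\mathcal F_2,\mathcal F_3,\mathcal F_4$ are S5, S4, KD4 and KD5 bi-frames, respectively. At $e$, all formulas $I\varphi$ and $I^R\varphi$ are false.

**Proposition 6.** $I^R$ is undefinable in each $L_i$.

*Proof.* Make $p$ true exactly at $w$, if present, and at the copies of $a$. Compare the two copies of $a$ in $\mathcal F_1$, and the states $w$ and $a$ in the other bi-frames. The two states are bisimilar with respect to $R$, so they agree on $\mathcal L(I)$-formulas in $p$. But they disagree on $I^Rp$. ∎

The next lemma shows when a logic, known to be true at just one state, is valid on one of these bi-frames. Given a family of formulas $\alpha_x$, call a state *blank* if it refutes $I\psi$ for every $\psi$ built from the $\alpha_x$ with $\neg,\land,I,I^R$.

**Lemma 7 (Transfer Lemma).** Let $\mathcal F$ be one of $\mathcal C,\mathcal G,\mathcal F_2,\mathcal F_3,\mathcal F_4$, and let $F$ be its set of states other than $e$. Let $T$ be an $R$-closed subset of a bi-model, let $f:T\to F$, and let $\alpha_x$ $(x\in F)$ be formulas. Suppose that for every $t\in T$:

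- $t\vDash\alpha_x$ iff $f(t)=x$;
- $f[R(t)]=R(f(t))$;
- either (i) $R^\bullet(t)\subseteq T$ and $f[R^\bullet(t)]=R^\bullet(f(t))$, or (ii) $R^\bullet(t)$ contains a blank state and $e\in R^\bullet(f(t))$.

Suppose that a logic $L$ is true at some $s\in T$, where $f(s)=w$ if $w\in F$. Then $L\subseteq\mathrm{Log}\,\mathcal F$.

*Proof.* Given a valuation $V$ on $\mathcal F$, define a substitution by $\sigma(q)=\bigvee\{\alpha_x: x\in V(q)\cap F\}$, reading the empty disjunction as $\alpha_a\land\neg\alpha_a$. We show by induction on $\varphi$ that, for all $t\in T$,
$$t\vDash\sigma\varphi\iff f(t)\vDash\varphi.$$

The atomic and Boolean cases are immediate. The claim for $\psi$ gives the claim for $I\psi$, since $f[R(t)]=R(f(t))$. Under (i), this in turn gives the claim for $I^R\psi$. Under (ii), $I^R\sigma\psi$ agrees with $I\sigma\psi$ at $t$, and $I^R\psi$ agrees with $I\psi$ at $f(t)$, so the claim follows again.

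Hence $L$ is valid at $f(t)$ whenever $t\vDash L$. Since $s\vDash I\alpha_a$, Lemma 3(b) shows that $L$ is valid at every state of $\{f(s)\}\cup R(f(s))=F$.

Finally, suppose $\varphi\in L$ is false at $e$ under some valuation. Replace each variable by $\top$ or $\bot$ according to its value at $e$. By induction, every subformula then has, at every state of every bi-model, the value it had at $e$. So a member of $L$ is false at $s$, a contradiction. ∎

Below, to map a set *by $p$* is to send its $p$-states to $a$ and its other states to $b$.

### 3.2 Transitive logic

**Proposition 8.** Let $L\supseteq\Lambda_{\rm K4}$ be a logic.

- (a) If $\neg Np\notin L$, then $L\subseteq\mathrm{Log}\,\mathcal C$.
- (b) If $\neg Dp\notin L$, then $L$ is contained in $\mathrm{Log}\,\mathcal G$, $L_2$ or $L_3$.

*Proof.* For (a), take $s\vDash L\cup\{Np\}$ in a transitive bi-model. The set $T=\{s\}\cup R^\bullet(s)$ is closed under both relations, and $Ip$ holds throughout it. Map $T$ by $p$, with $\alpha_a=p$ and $\alpha_b=\neg p$. Lemma 7 applies to $\mathcal C$, with (i) at every state.

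For (b), take $s\vDash L\cup\{Dp\}$ in a transitive bi-model. Let $U$, $Z$ and $W=U\setminus Z$ be the truth sets of $N_0p$, $Np$ and $Dp$. By transitivity, $U$ is $R$-closed and $Z$ is $R^\bullet$-closed.

All the formulas $\alpha_x$ used below are false outside $U$. Let
$$E=\{y:(\{y\}\cup R(y))\cap U=\emptyset\}.$$
This set is $R$-closed. By induction, every formula built from the $\alpha_x$ has a constant value on $E$, those beginning with $I$ or $I^R$ being false. So the states of $E$ are blank.

If $y\nvDash Ip$, then $y\in E$. Indeed $y\notin U$, and any $v\in R(y)\cap U$ would give $y\vDash Ip$, since $R(v)\subseteq R(y)$. Consequently every state of $W$ has a blank $R^\bullet$-successor.

Put $W_s=W\cap(\{s\}\cup R(s))$. Its members satisfy $L$ by Lemma 3(b), and their $R$-successors lie in $Z\cup W_s$. We consider three cases.

- *Some $t\in W_s$ has $R(t)\subseteq W$.* Map $T=\{t\}\cup R(t)$ by $p$, with $\alpha_a=Dp\land p$ and $\alpha_b=Dp\land\neg p$. Lemma 7 applies to $\mathcal G$, with (ii) at every state.

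- *Some $t\in W_s$ has $R(t)\subseteq Z$.* Let $T=\{t\}\cup Z$. Send $t$ to $w$ and map $Z$ by $p$. Put $\alpha_w=Dp$, $\alpha_a=Np\land p$ and $\alpha_b=Np\land\neg p$. Lemma 7 applies to $\mathcal F_3$, with (ii) at $t$ and (i) on $Z$.

- *Every $t\in W_s$ has $R$-successors in both $W$ and $Z$.* Let $T=W_s\cup Z$. Send all of $W_s$ to $w$, map $Z$ by $p$, and use the formulas of the previous case. If $t\in W_s$ and $z\in R(t)\cap Z$, then $R(z)\subseteq R(t)\cap Z$ and $z\vDash Ip$. Hence $f[R(t)]=\{w,a,b\}$. Lemma 7 applies to $\mathcal F_2$, with (ii) on $W_s$ and (i) on $Z$. ∎

### 3.3 Euclidean logic

**Proposition 9.** Let $L\supseteq\Lambda_{\rm K5}$ be a logic.

- (a) If $\neg Np\notin L$, then $L$ is contained in $\mathrm{Log}\,\mathcal C$ or $L_4$.
- (b) If $\neg Dp\notin L$, then $L\subseteq\mathrm{Log}\,\mathcal G$.

*Proof.* If $Q$ is Euclidean and $x,x'\in Q(y)$, then $Q(y)\subseteq Q(x)=Q(x')$. So in a Euclidean bi-model, $Ip$ is inherited along $R$.

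Moreover, if $y\nvDash Ip$, then the states of $R(y)$ agree on $p$ and have the same $R$-successors and the same $R^\bullet$-successors. They therefore agree on all formulas in $p$. Thus $y$ is blank whenever the $\alpha_x$ contain only the variable $p$.

Take a state $s\vDash L$ of a Euclidean bi-model, with $s\vDash Np$ for (a) and $s\vDash Dp$ for (b). Choose $x\in R(s)$. Then $x\vDash L\cup\{Ip\}$. Put $B=R^\bullet(x)$. We have $x\in R^\bullet(s)\subseteq B$, and $R^\bullet(t)=B$ for all $t\in B$. The set $T=\{t\in B:t\vDash Ip\}$ is $R$-closed and contains $x$. Map it by $p$, with $\alpha_a=p$ and $\alpha_b=\neg p$.

If $T=B$, then $s\vDash Np$, so we are in case (a). Lemma 7 with (i) gives $L\subseteq\mathrm{Log}\,\mathcal C$.

If $T\ne B$, then Lemma 7 with (ii) gives $L\subseteq\mathrm{Log}\,\mathcal G$. This proves (b).

It remains to treat (a) when $T\neq B$. Then $Np$ is false throughout $B$, so $s\notin B$. Also $R^\bullet(s)\subseteq T$. Extend the map to $T\cup\{s\}$ by $f(s)=w$, and put $\alpha_w=Np$, $\alpha_a=\neg Np\land p$ and $\alpha_b=\neg Np\land\neg p$. Lemma 7 applies to $\mathcal F_4$, with (i) at $s$ and (ii) on $T$. ∎

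### 3.4 Critical logics

**Theorem 10.** Let $X$ be introspective.

(a) $I^R$ is definable in a logic $L\supseteq\Lambda_X$ iff $L$ contains (W) or (C).

(b) The critical logics containing $\Lambda_X$ are exactly the following, listed without repetition:

- $L_1,L_2,L_3$ for K4 and KD4;
- $L_1,L_2$ for S4;
- $L_1,L_4$ for K5 and KD5;
- $L_1$ for K45, KD45, KB5 and S5.

*Proof.* Each listed $\mathcal F_i$ is an $X$ bi-frame, so $\Lambda_X\subseteq L_i$.

Suppose $L\supseteq\Lambda_X$ contains neither $\neg Dp$ nor $\neg Np$. We claim that $L$ is contained in a listed logic. Recall that $L_1=\mathrm{Log}\,\mathcal C\cap\mathrm{Log}\,\mathcal G$.

- For K4 and KD4, use Prop. 8.
- For S4, we must also exclude $L_3$. The formula $p\land I(p\lor q)\to Ip$ is valid on reflexive bi-frames, but fails at $w$ in $\mathcal F_3$ when $V(p)=\{w\}$ and $V(q)=\{a\}$.
- For K5 and KD5, use Prop. 9.
- For the last four systems, combine Prop. 8(a) with Prop. 9(b).

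The claim and Prop. 6 prove (a). They also prove (b), once we know that the logics in each list are pairwise incomparable.

Put $\pi=I(p\land Np)$. In $\mathcal F_1$, the formula $Dp$ can hold only in $\mathcal G$, where $Np$ is always false. In $\mathcal F_2$ and $\mathcal F_3$ it can hold only at $w$, and then $Np$ holds at both $a$ and $b$, while $p$ holds at exactly one of them. Hence
$$(Dp\to\neg\pi)\in L_1,\qquad (Dp\to\pi\land IDp)\in L_2,\qquad (Dp\to\pi\land\neg IDp)\in L_3.\tag{1}$$
The consequents are pairwise incompatible, and $Dp$ is satisfiable on all three bi-frames. So each formula in (1) belongs to exactly one of $L_1,L_2,L_3$.

Likewise, $(Np\to\pi)\in L_1$ and $(Np\to\neg\pi)\in L_4$, while $Np$ is satisfiable on both $\mathcal F_1$ and $\mathcal F_4$. ∎

**Corollary 11.** For introspective $X$, it is NP-complete to decide, given $\varphi$, whether $I^R$ is definable in $\Lambda_X\oplus\varphi$.

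*Proof.* Definability holds iff $\varphi$ is refutable on each listed $\mathcal F_i$. One can guess the refuting valuations and check them in polynomial time. For Boolean $\varphi$, the condition says that $\varphi$ is not a tautology, which gives hardness. ∎

## 4 Logics without Introspection

In Secs. 4.1–4.3, $X$ is one of K, KD, KT, KB, KDB and KTB. We construct reflexive symmetric bi-frames, which serve all six cases. They are arranged so that (W) can fail at only one state. The formula $Dp$ then acts as a name for that state.

### 4.1 Coding graphs

**Definition 12.** Let $H$ be a nonempty simple undirected graph whose vertices carry labels from $\{1,\dots,k\}$. Enlarge it as follows.

- Add a state $w$ adjacent to every vertex of $H$.
- Attach to each vertex with label $j$ its own pendant path of $j$ new states.
- Add an isolated state $e$.

The bi-frame $\mathcal F(H)$ has as $R$ the reflexive closure of adjacency, and $R^\bullet=R\cup\{(w,e),(e,w)\}$.

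Write $\Diamond\psi$ for $\psi\lor I\psi$. On reflexive frames this is the usual diamond for $R$. For $i\ge1$ and $1\le j\le k$, put
$$\begin{aligned}
\delta_i&=\Diamond^iDp\land\neg\Diamond^{i-1}Dp, &
\rho_j&=\delta_1\land\Diamond(\delta_2\land\Diamond(\cdots\land\Diamond\delta_{j+1})),\\
\lambda_j&=\rho_j\land\textstyle\bigwedge_{j<i\le k}\neg\rho_i, &
\gamma&=\lambda_1\lor\dots\lor\lambda_k.
\end{aligned}$$
The $\lambda_j$ are pairwise incompatible by propositional logic alone.

**Lemma 13.** In $\mathcal F(H)$, the formula $Dp$ is satisfiable at $w$ and at no other state. Under any valuation with $w\vDash Dp$:

- (a) $\lambda_j$ holds exactly at the vertices of $H$ with label $j$;
- (b) $w\vDash I(\gamma\land\psi)$ iff $\psi$ holds at some vertex of $H$.

*Proof.* The valuation $V(p)=\{w\}$ makes $Dp$ true at $w$. At $e$, the formula $Ip$ is false. At all other states, the two relations have the same successors, so $Dp$ is false.

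If $w\vDash Dp$, then $\delta_i$ defines the states at distance $i$ from $w$. A walk from a vertex of $H$ along which this distance increases must follow the pendant path of that vertex. So $\rho_j$ defines the vertices with label at least $j$, which gives (a). Item (b) follows, since $R(w)$ contains all vertices of $H$ and the $\neg\gamma$-state $w$. ∎

### 4.2 Continuum many critical logics

**Theorem 14.** There is a family of $2^{\aleph_0}$ logics between $\Lambda_X$ and $\Phi_X$ such that $I^R$ is undefinable in each, while any two together yield (W). Consequently, exactly $2^{\aleph_0}$ critical logics contain $\Lambda_X$.

*Proof.* Take $k=3$. For a nonempty set $J$ of positive integers, let $H_J$ be the disjoint union of paths with $n$ edges, one for each $n\in J$. Label the two ends of each path $1$ and $3$, and its inner vertices $2$. Put
$$\kappa_0=\lambda_3,\qquad\kappa_{n+1}=\gamma\land\Diamond\kappa_n,\qquad\varepsilon_n=I(\gamma\land\lambda_1\land\kappa_n\land\neg\kappa_{n-1})\quad(n\geq 1).$$

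If $w\vDash Dp$, then $\kappa_n$ defines the vertices whose distance in $H_J$ from a vertex labelled $3$ is at most $n$. By Lemma 13, $\mathcal F(H_J)$ validates $Dp\to\varepsilon_n$ for $n\in J$, and $Dp\to\neg\varepsilon_n$ for $n\notin J$. All these formulas belong to $\Phi_X$.

The logic $\Phi_X\cap\mathrm{Log}\,\mathcal F(H_J)$ contains $\Lambda_X$ and omits $\neg Dp$. By Prop. 4, $I^R$ is undefinable in it. If $J\ne J'$, any logic containing both corresponding logics contains $\neg Dp$. So they extend to distinct critical logics. The upper bound holds because the language is countable. ∎

### 4.3 Undecidability

We use Berger's theorem [2]: the set of finite sets of Wang tiles that cannot tile the plane, or equivalently the quadrant $\mathbb N\times\mathbb N$, is $\Sigma^0_1$-complete.

**Theorem 15.** It is $\Sigma^0_1$-complete to decide, given $\varphi$, whether $I^R$ is definable in $\Lambda_X\oplus\varphi$. Hardness holds already for formulas of the form $Dp\to\psi$, all of which belong to $\Phi_X$.

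*Proof.* By translation into first-order logic, $\Lambda_X$ is recursively enumerable. So is $\Lambda_X\oplus\varphi$, uniformly in $\varphi$, which gives the upper bound.

Given a nonempty finite tile set $\Theta$, take as labels the triples $\ell=(\tau,i,j)\in\Theta\times\mathbb Z_3\times\mathbb Z_3$, numbered $1,\dots,k$. Let $r_\ell$ be the disjunction of the $\lambda_{(\tau',i+1,j)}$ such that $\tau'$ fits to the right of $\tau$. Let $u_\ell$ be the disjunction of the $\lambda_{(\tau',i,j+1)}$ such that $\tau'$ fits above $\tau$. Define
$$\mathsf h\psi=\bigvee_\ell(\lambda_\ell\land I(r_\ell\land\psi)),\qquad
\mathsf v\psi=\bigvee_\ell(\lambda_\ell\land I(u_\ell\land\psi)),\qquad
\mathsf A\psi=\neg I(\gamma\land\neg\psi).$$
Let $\varphi_\Theta$ be the implication from $Dp$ to the conjunction of:

1. $I\gamma$;
2. $\mathsf A(\mathsf h\neg q\leftrightarrow\neg\mathsf hq)\land\mathsf A(\mathsf v\neg q\leftrightarrow\neg\mathsf vq)$;
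3. $\mathsf Aq\to\mathsf A(\mathsf hq\land\mathsf vq)$;
4. $\mathsf A(\mathsf h\mathsf vq\leftrightarrow\mathsf v\mathsf hq)$.

Put $L=\Lambda_X\oplus\varphi_\Theta$. By Prop. 4, it suffices to show that $\Theta$ tiles the quadrant iff $\neg Dp\notin L$.

Suppose there is a tiling. Let $H$ be the grid $\mathbb N\times\mathbb N$, where $(m,n)$ is labelled by its tile and the residues of $m$ and $n$ modulo $3$. Consider a valuation on $\mathcal F(H)$ with $w\vDash Dp$. By Lemma 13, $w\vDash I\gamma$, and $w\vDash\mathsf A\psi$ iff $\psi$ holds throughout $H$.

If $(m,n)$ has label $\ell$, its only $R$-successor satisfying $r_\ell$ is $(m+1,n)$. Hence $\mathsf h\psi$ holds at $(m,n)$ iff $\psi$ holds at $(m+1,n)$. The same goes for $\mathsf v$ and $(m,n+1)$. So 1–4 hold at $w$. Thus $\mathcal F(H)$ validates $L$ and refutes $\neg Dp$.

Conversely, suppose $\neg Dp\notin L$, and take $s\vDash L\cup\{Dp\}$ by Lemma 3(a). Then 1–4 hold at $s$ with any formula in place of $q$. By 1, $s$ has both $\gamma$-successors and $\neg\gamma$-successors under $R$. So $s\vDash\mathsf A\psi$ iff all its $\gamma$-successors satisfy $\psi$. Let $Y$ be the set of states satisfying every $\psi$ such that $s\vDash\mathsf A\psi$. This set is nonempty, and each of its members satisfies exactly one $\lambda_\ell$.

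Let $t\in Y$ satisfy $\lambda_\ell$. As $\mathsf h\bot$ is false, 2 gives $t\vDash\mathsf h\neg\bot$, so $t\vDash Ir_\ell$. Therefore $t\vDash\mathsf h\psi$ iff some $R$-successor of $t$ satisfies $r_\ell\land\psi$. Choose an $R$-successor $h(t)$ satisfying $r_\ell$. If $h(t)\vDash\psi$, then $t\vDash\mathsf h\psi$. Otherwise $t\vDash\mathsf h\neg\psi$, so $t\nvDash\mathsf h\psi$ by 2. Choosing $v(t)\vDash u_\ell$ in the same way, we obtain
$$t\vDash\mathsf h\psi\iff h(t)\vDash\psi,\qquad t\vDash\mathsf v\psi\iff v(t)\vDash\psi.$$

By 3, $h$ and $v$ map $Y$ into $Y$. By the displayed equivalences, they induce maps on $Y$ modulo agreement on all formulas. By 4, the induced maps commute. Fix $t_0\in Y$, and place at $(m,n)$ the tile in the label of $h^mv^n(t_0)$. The definitions of $r_\ell$ and $u_\ell$ show that this is a tiling. ∎

The same reduction shows that it is undecidable whether $I^R$ is definable over the class of all $X$ bi-frames validating a given formula. For $\varphi_\Theta$, the logic of this class lies between $L$ and $\Phi_X$, and omits $\neg Dp$ exactly when there is a tiling.

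### 4.4 Reflexive logic

We now determine which definitions are available over reflexive bi-frames if the logic of ignorance is to stay unchanged. Call $\theta(p)\in\mathcal L(I)$ *conservative* if every $\mathcal L(I)$-formula in $\Lambda_{\rm KT}\oplus(I^Rp\leftrightarrow\theta)$ already belongs to $\Lambda_{\rm KT}$. On reflexive frames, $K\psi=\psi\land\neg I\psi$ is the usual box for $R$.

**Theorem 16.** A formula $\theta(p)\in\mathcal L(I)$ is conservative iff it is equivalent, over reflexive frames, to $Ip$ or to $Ip\land\neg K^nIp$ for some $n\ge1$.

*Proof.* Let $\langle S,R\rangle$ be any reflexive frame. Then $\langle S,R,R^n\rangle$ is a reflexive proper bi-frame validating $I^Rp\leftrightarrow Ip\land\neg K^nIp$. If instead we add an isolated reflexive state and make $R^\bullet$ universal, we validate (C). So the listed formulas are conservative.

Conversely, let $\theta$ be conservative, and put $\eta(p)=Ip\land\neg\theta$. In this proof, "valid" means valid on reflexive frames, for which countable models suffice. The extended logic identifies $N$ with $\eta$. By conservativity, the formulas
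$$\theta\leftrightarrow Ip\land\neg\eta(p),\qquad\eta(p)\to KIp,\qquad\eta(p)\leftrightarrow\eta(\neg p)$$
are valid. Also, if $\bigwedge_i I\chi_i\to I\psi$ is valid, then $(\bigwedge_iN\chi_i\to N\psi)\in\Lambda_{\rm KT}$; this is essentially Fan's rule R-MIX. So for $\mathcal L(I)$-formulas and $k\geq1$,
$$\text{if }\bigwedge_{i=1}^k I\chi_i\to I\psi\text{ is valid, then so is }\bigwedge_{i=1}^k\eta(\chi_i)\to\eta(\psi).\tag{2}$$

If $\eta$ is unsatisfiable, then $\theta$ is equivalent to $Ip$. Assume that it is satisfiable. We show that it is equivalent to some $K^nIp$ with $n\ge1$.

Let $\Omega$ be the tree of finite sequences of natural numbers, where $R(u)$ consists of $u$ and its children. Call $P\subseteq\Omega$ *good* if $\eta(p)$ holds at the root when $V(p)=P$. Let $B(P)$ be the set of nodes at which $Ip$ is then false. Goodness depends only on the nodes of length at most $d$, the modal depth of $\eta$.

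*Claim 1. Suppose $P_1,\dots,P_k$ are good, $Q$ is comparable with $P_1$ under inclusion, and $B(Q)\subseteq\bigcup_iB(P_i)$. Then $Q$ is good.*

Complementation preserves goodness and leaves $B$ unchanged, so we may assume $P_1\subseteq Q$. Put
$$g=(Ip_1\land\dots\land Ip_k\to Iq),\qquad\psi=q\land g,\qquad\chi=p_1\land\psi.$$
We check that $I\chi\land Ip_2\land\dots\land Ip_k\to I\psi$ is valid. Suppose it fails at $z$. Some successor of $z$ satisfies $\chi$, hence $\psi$. So $\psi$ holds throughout $R(z)$, which includes $z$. Then $\chi$ agrees with $p_1$ on $R(z)$, so $z\vDash Ip_1$. As $z\vDash g$, we get $z\vDash Iq$, although $q$ holds throughout $R(z)$. This is a contradiction.

Now interpret $p_i$ by $P_i$ and $q$ by $Q$. Then $g$ holds everywhere, $\chi$ defines $P_1$, and $\psi$ defines $Q$. The claim follows from (2).

Call $P$ *rich* if, for every node $u$, each truth value that $P$ takes on $R(u)$ is taken at infinitely many children of $u$.

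*Claim 2. If $P_1$ and $Q$ are rich, Claim 1 holds without the comparability assumption.*

Let $O$ be the set of nodes ending in $0$. Then $B(O)=\emptyset$. For rich $P$ we also have $B(P\cup O)\subseteq B(P)$. Indeed, if $P\cup O$ is constant on $R(u)$, then $P$ contains all children of $u$ except possibly one, so $R(u)\subseteq P$ by richness. Thus every set $P'$ in the sequence
$$P_1\ \subseteq\ P_1\cup O\ \supseteq\ O\ \subseteq\ Q\cup O\ \supseteq\ Q$$
satisfies $B(P')\subseteq\bigcup_iB(P_i)$. Apply Claim 1 four times, each time putting the preceding set in front of the list $P_1,\dots,P_k$. This proves Claim 2.

An *unravelling* of a countable reflexive model at $s$ is a map $f$ from $\Omega$ to the model which sends the root to $s$ and the children of each $u$ onto $R(f(u))$, taking each value infinitely often. Such a map is a bounded morphism, and $f^{-1}[V(p)]$ is rich.

In particular, a good set exists. Give each node of length greater than $d$ the value of its ancestor of length $d$. The set stays good, and $Ip$ now fails somewhere. Hence there is a least $m$ for which some countable reflexive model $\mathcal M$ has a path $s_0R\cdots Rs_m$ with $s_0\vDash\eta(p)$ and $s_m\nvDash Ip$. Since $\eta(p)\to KIp$ is valid, $m\ge2$. By minimality, $\eta(p)\to K^{m-1}Ip$ is valid.

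For the converse, unravel a countable reflexive model at a state satisfying $K^{m-1}Ip$. We obtain a rich set $Q$, and must show that it is good. Redefine $Q$ on the nodes of length greater than $d$ according to the parity of their last entry. This preserves richness and does not affect goodness. Every node of $B(Q)$ now has length at least $m$ and less than $d$.

Extend the path in $\mathcal M$ by putting $s_j=s_m$ for $j>m$. For each $j$ with $m\le j\le m+d$ and each $c\in\{0,1\}^j$, choose an unravelling $f_c$ of $\mathcal M$ at $s_0$ such that
$$f_c(n_1,\dots,n_i)=s_i\quad\text{whenever }i\le j\text{ and }n_r\equiv c_r\ (\mathrm{mod}\ 2)\text{ for all }r\le i.$$
This is possible because infinitely many children of each node remain free. The set $P_c=f_c^{-1}[V(p)]$ is good and rich, and $B(P_c)$ contains all nodes of length $j$ with parity pattern $c$. So the finitely many sets $B(P_c)$ cover $B(Q)$, and $Q$ is good by Claim 2. ∎

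These definitions are pairwise inequivalent. On a reflexive directed path with $n+2$ states and alternating values of $p$, the first state satisfies $K^nIp$ but not $K^{n+1}Ip$. Hence Thm. 10(a) fails for KT.

## 5 Applications

We return to the aim of keeping Fine's validities. Call a set $\Gamma\subseteq\Phi_X$ *retainable* if $I^R$ is undefinable in $\Lambda_X\oplus\Gamma$. By Prop. 4, this means that $\neg Dp\notin\Lambda_X\oplus\Gamma$. By Zorn's Lemma, every retainable set extends to a maximal one.

**Theorem 17.** The maximal retainable sets are as follows.

- (a) For K4 and KD4, there are exactly three: $\Phi_X\cap\mathrm{Log}\,\mathcal G$, $\Phi_X\cap L_2$ and $\Phi_X\cap L_3$.
- (b) For S4, there are exactly two: $\Phi_X\cap\mathrm{Log}\,\mathcal G$ and $\Phi_X\cap L_2$.
- (c) For the six Euclidean systems, there is exactly one: $\Phi_X\cap\mathrm{Log}\,\mathcal G$.
- (d) For the remaining six systems, there are $2^{\aleph_0}$, and retainability of a single formula is undecidable.

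*Proof.* Each set listed in (a)–(c) is a logic that contains $\Lambda_X$ and omits $\neg Dp$. So it is retainable. Every retainable set is contained in a listed one by Props. 8(b) and 9(b), where for S4 we use $\Lambda_{\rm S4}\not\subseteq L_3$.

The listed sets are pairwise incomparable. Indeed, the formulas in (1) belong to $\Phi_X$, and each is valid on exactly one of $\mathcal G,\mathcal F_2,\mathcal F_3$.

Item (d) follows from Thms. 14 and 15. ∎

Consider Fine's own setting, **S4**. By reflexivity, $Dp$ is equivalent to $I^Rp\land\neg IIp$. So $\neg Dp$ is precisely the principle that Rumsfeld ignorance implies second-order ignorance, which Fan found to fail. We can now say exactly what must be given up along with it.

**Corollary 18.** For $\varphi\in\Phi_{\rm S4}$, the following are equivalent.

- (a) $\varphi$ belongs to no extension of $\Lambda_{\rm S4}$ in which $I^R$ is undefinable.
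- (b) $\Lambda_{\rm S4}\oplus\varphi$ contains $I^Rp\to IIp$.
- (c) $\varphi$ is refutable on both the three-state bi-frame $\mathcal G$ and the four-state bi-frame $\mathcal F_2$.

*Proof.* By Prop. 4 and Thm. 17(b), each item says that $\{\varphi\}$ is not retainable. ∎

Beyond these losses, exactly one choice has to be made. The first maximal set contains
$$I^Rp\land\neg IIp\to\neg INp,$$
and the second contains
$$I^Rp\land\neg IIp\to INp.$$
Consider an agent who is Rumsfeld ignorant of $p$ without being second-order ignorant whether $p$. On the first option she is never ignorant whether her ignorance is known, and on the second she always is. Either principle may be adopted, but the two together make Rumsfeld ignorance definable.

## 6 Concluding words

We have studied how far the logic of proper bi-frames can be strengthened while Rumsfeld ignorance stays undefinable. When both relations are transitive, or both are Euclidean, four small bi-frames give the complete answer. For the other six classes of the modal cube, there are continuum many maximal choices, and no algorithm recognizes the axioms that restore definability. Even so, over reflexive bi-frames the conservative definitions form one simple sequence, together with the collapse.

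Two restrictions suggest further work. We imposed the same conditions on both relations, and we do not know whether the number of critical logics stays finite when only $R$ is required to be transitive. We also assumed $R\subseteq R^\bullet$ throughout. Fan shows that the opposite inclusion gives undefinability as well [7, Prop. 9], and its critical logics remain to be found.
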